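# The Information Deficit of Conditional Diffeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to compute conditional mutual information (CMI) is to transform each of two variables until it is independent of the conditioning variable, and then take the mutual information (MI) of the results. This is exact when the transformations are invertible and the transformed pair is *jointly* independent of the conditioning variable. We ask how much must be lost otherwise, if the transformations may act on $n$ samples at once. We answer this for scalar variables with smooth, positive, strictly totally positive conditional copulas. If the copula varies continuously through $k$ parameters, the least loss per block has order $1$ for $k=1$, $\ln n$ for $k=2$, and $n^{1-2/k}$ for $k\ge3$. If it takes $k+1$ inequivalent values, the loss is $\frac k2\ln n+O(1)$. Conditional diffeomorphisms attain these rates, and no measurable or randomized transformation improves them. The lower bounds come from a quantitative rigidity theorem for products of copulas.

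## 1 Introduction

The DINE estimator of Duong and Nguyen (2023) replaces $X$ and $Y$ by surrogates $X'=\tau_X(X;Z)$ and $Y'=\tau_Y(Y;Z)$, where each map is a diffeomorphism for fixed $Z$. Their Lemma 1 gives $I(X;Y|Z)=I(X';Y')$ provided that the pair $(X',Y')$ is independent of $Z$. The flows, however, are trained only to make each surrogate separately independent of $Z$.

For one scalar sample and the conditional distribution functions as maps, this distinction is well understood. The law of the surrogates is the *partial copula* (Bergsma 2011). It is the best Kullback–Leibler approximation to the conditional copula, yet it can miss all conditional dependence (Spanhel and Kurz 2016). These results concern one particular transformation. They do not say what the best transformation can achieve.

Bounds valid for all separate transformations are studied in non-interactive simulation, typically through maximal correlation and hypercontractivity (Kamath and Anantharam 2016). These quantities do not change when a factor of a product source is repeated, so they cannot count factors. Exact unique factorization is known for related objects, such as metric measure spaces (Evans and Molchanov 2017). Our question needs a stable form of factorization, uniform in the number of factors.

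**Present work.** We let the two transformations act on blocks of $n$ samples, and call the least possible loss the *information deficit*. A block allows a new operation: the samples can be reordered so that each position always carries nearly the same copula. The loss is then bounded by a random matching cost. We prove that nothing does better, up to constants. To our knowledge, the deficit has not been studied before.

**Contributions.**

- We prove that if separate transformations bring two products of copulas close in Hellinger affinity, then their factors can be closely matched (Theorem 1).
- We bound the deficit on both sides by matching costs, for every law of $Z$ (Theorem 2).
- We determine its order for parametric families, and its value up to $O(1)$ for finite families (Theorem 3).

## 2 Background

### 2.1 Conditional Copulas

Let $X,Y$ be real random variables and $Z$ a random vector. A *conditional diffeomorphism* is a differentiable map $\tau(\cdot\,;\cdot)$ that is a diffeomorphism in its first argument. We assume that the conditional distribution functions of $X$ and $Y$ are conditional diffeomorphisms onto $(0,1)$. After applying them, we may suppose that given $Z=z$ the pair $(X,Y)$ has uniform marginals. Its density $c_z$ is the conditional copula, and $I(X;Y|Z)=\mathbb E\ln c_Z(X,Y)$.

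Write $\hat c(u,v)=c(1-u,1-v)$ for the reflection of $c$.

**Definition 1** (Regular family). A set $\mathcal C$ of copula densities is *regular* if:

1. it is compact in $C^\infty([0,1]^2)$ and closed under reflection;
2. every $c\in\mathcal C$ satisfies $c>0$ and $\partial_u\partial_v\ln c>0$ on $[0,1]^2$;
3. for every $r$ there is $C_r$ such that $\|c-\tilde c\|_{C^r}\le C_r\|c-\tilde c\|_\infty$ for all $c,\tilde c\in\mathcal C$.

Condition 3 holds for compact subsets of a smoothly embedded finite-dimensional manifold. Throughout, every $c_z$ lies in a fixed regular family. The letter $C$ denotes positive constants that depend only on this family.

### 2.2 Optimal Matching

Reflection can be carried out separately on the two variables, so we use the distance
$$\mathsf d(c,\tilde c)=\min\{\|c-\tilde c\|_\infty,\ \|\hat c-\tilde c\|_\infty\}.$$
For lists $\mathbf c,\tilde{\mathbf c}\in\mathcal C^n$ and $p=1,2$, the matching cost is
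$$M_p(\mathbf c,\tilde{\mathbf c})=\min_{\pi\in S_n}\sum_{i=1}^n\mathsf d(c_i,\tilde c_{\pi(i)})^p .$$
We write $\mathbb EM_p$ for its mean over two independent copies of $(c_{Z_1},\dots,c_{Z_n})$, where the $Z_i$ are i.i.d.

For two independent uniform samples of size $n\ge2$ in $[0,1]^k$, the corresponding Euclidean costs satisfy
$$\frac{(\mathbb EM_1)^2}{n}\asymp\mathbb EM_2\asymp\rho_k(n):=\begin{cases}1,&k=1,\\ \ln n,&k=2,\\ n^{1-2/k},&k\ge3.\end{cases}\tag{1}$$
The planar case is due to Ajtai, Komlós and Tusnády (1984). See Bobkov and Ledoux (2021) for $p=1$. For $p=2$, see Ambrosio, Stra and Trevisan (2019) when $k\le 2$, and Goldman and Trevisan (2021) when $k\ge3$.

## 3 The Information Deficit

### 3.1 Block Encoders

Let $(X^n,Y^n,Z^n)$ consist of $n$ i.i.d. samples.

**Definition 2** (Encoders and flows). A *block encoder* produces $X'$ from $(X^n,Z^n)$ and $Y'$ from $(Y^n,Z^n)$, subject to
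$$X'\perp Z^n\qquad\text{and}\qquad Y'\perp Z^n .$$
The two maps may use independent private randomness, and may take values in any standard Borel spaces. A *block flow* is a block encoder whose maps are conditional diffeomorphisms onto $\mathbb R^n$, each with standard Gaussian output.

**Definition 3** (Information deficit). Set
$$\Delta_n=nI(X;Y|Z)-\sup I(X';Y'),$$
with the supremum over block encoders. Define $\Delta_n^{\rm flow}$ in the same way using block flows.

**Lemma 1** (Decomposition). *Every block encoder satisfies*
$$I(X';Y'|Z^n)=I(X';Y')+I(X',Y';Z^n).$$
*Hence $0\le\Delta_n\le\Delta_n^{\rm flow}$, and an invertible encoder loses exactly $I(X',Y';Z^n)$.*

*Proof.* By the chain rule, both sides equal $\mathrm{KL}(P_{X'Y'Z^n}\|P_{X'}\otimes P_{Y'}\otimes P_{Z^n})$. By data processing the left side is at most $nI(X;Y|Z)$, with equality for invertible maps. ∎

### 3.2 Affinity under Separate Transformations

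**Definition 4** (Affinity). For $\mathbf c,\tilde{\mathbf c}\in\mathcal C^n$, put $p(x,y)=\prod_ic_i(x_i,y_i)$ and $\tilde p(\tilde x,\tilde y)=\prod_j\tilde c_j(\tilde x_j,\tilde y_j)$. Define
$$\mathrm{Aff}(\mathbf c,\tilde{\mathbf c})=\sup_{\alpha,\beta}\iint\sqrt{p(x,y)\,\tilde p(\tilde x,\tilde y)}\;d\alpha(x,\tilde x)\,d\beta(y,\tilde y),$$
where $\alpha$ and $\beta$ range over all couplings of two uniform vectors in $[0,1]^n$.

This is co-optimal transport (Redko et al. 2020) with the Hellinger loss. The couplings may mix all $n$ coordinates and need no regularity.

## 4 Theoretical Properties

The proofs for this section are in the Supplementary Material.

### 4.1 Achievability and Converse

**Lemma 2** (Achievability). *We have $\Delta_n^{\rm flow}\le C(1+\mathbb EM_2)$.*

The converse adapts an argument of Haussler and Opper (1997), who bound mutual information by Hellinger affinities.

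**Lemma 3** (Converse). *If $\mathbf c,\tilde{\mathbf c}$ are independent copies of $(c_{Z_1},\dots,c_{Z_n})$, then $\Delta_n\ge-\ln\mathbb E\,\mathrm{Aff}(\mathbf c,\tilde{\mathbf c})$.*

### 4.2 Rigidity

**Theorem 1** (Rigidity of products). *For all $n$ and all $\mathbf c,\tilde{\mathbf c}\in\mathcal C^n$, the number $D=-\ln\mathrm{Aff}(\mathbf c,\tilde{\mathbf c})$ satisfies*
$$M_1^2\le CnD\qquad\text{and}\qquad M_2\le C(1+D)^2 .$$

Permuting and reflecting coordinates gives $D\le CM_2$. The first inequality is therefore sharp whenever $M_1^2\asymp nM_2$. The second detects a discrepancy confined to a few factors, however large $n$ is.

The difficulty is that the affinity may be exponentially small, so the two laws need agree only on a tiny set. The proof conditions on one well-chosen value of $(x,\tilde x)$ and draws several independent values of $(y,\tilde y)$. This gives an approximate identity between two sums of kernels under a product measure. That identity forces the two coordinate systems to nearly coincide.

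### 4.3 Growth of the Deficit

**Theorem 2** (Deficit and matching). *For every law of $Z$ and every $n$,*
$$\frac{(\mathbb EM_1)^2}{Cn}\le\Delta_n\le\Delta_n^{\rm flow}\le C(1+\mathbb EM_2).$$

**Theorem 3** (Rates). *The implied constants below may depend on the law of $(X,Y,Z)$.*

*(a) Suppose that $c_z=c_{\theta(z)}$, that $\theta(Z)$ has a smooth positive density on $[0,1]^k$, and that $\mathsf d(c_\theta,c_{\tilde\theta})\asymp|\theta-\tilde\theta|$. Then for $n\ge2$,*
$$\Delta_n\asymp\Delta_n^{\rm flow}\asymp\begin{cases}1,&k=1,\\ \ln n,&k=2,\\ n^{1-2/k},&k\ge3.\end{cases}$$

*(b) Suppose that $c_Z$ takes exactly $k+1$ values up to reflection, each with positive probability. Then both $\Delta_n$ and $\Delta_n^{\rm flow}$ equal $\frac k2\ln n+O(1)$.*

## 5 Examples

**Frank copulas.** The Frank density with parameter $\theta>0$ satisfies $\hat c_\theta=c_\theta$ and $\partial_u\partial_v\ln c_\theta=2\theta c_\theta$. It gives a regular family on every compact interval of positive parameters. If $\theta(Z)$ is uniform on $[1,2]$, then a bounded number of nats is lost over the entire block, whatever the dimension of $Z$. If $\theta(Z)$ is uniform on $\{1,2\}$, the loss is $\frac12\ln n+O(1)$. A binary conditioning variable can thus be more costly to remove than a continuous one.

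**Any number of parameters.** Let $\ell_j$ be the Legendre polynomials on $[0,1]$, and set
$$c_\theta(u,v)=1+\tfrac12(2u-1)(2v-1)+\epsilon\sum_{j=1}^k\theta_j\ell_j(u)\ell_j(v),\qquad\theta\in[0,1]^k .$$
These densities equal their reflections. Condition 2 of Definition 1 holds at $\epsilon=0$, and hence for small $\epsilon>0$. So every rate in Theorem 3(a) occurs.

## 6 Application in CMI Estimation

Consider an idealized block version of DINE. It knows the distribution, chooses any block encoder, and reports $I(X';Y')/n$ without sampling error. The infimum of its bias is $\Delta_n/n$.

For $n=1$, Theorem 2 shows that this bias is positive unless $c_Z$ is almost surely constant up to reflection. No choice of architecture or base distribution removes it. The lower bound also applies to the population log-determinant formula of DINE-Gaussian. Indeed, for Gaussian marginals that formula is at most $I(X';Y')$, by the maximum entropy principle.

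Blocks restore the reduction of CMI to MI in the limit. Under Theorem 3(a), the optimal bias has order $1/n$, $(\ln n)/n$ or $n^{-2/k}$. For $k\ge3$, blocks of order $\epsilon^{-k/2}$ are necessary and sufficient for bias $\epsilon$.

## 7 Conclusion

For the models of Theorem 3, the cost of removing the conditioning variable from both arguments of CMI is attained, up to constants, by matching the samples to a fixed template. The theorems concern scalar variables and regular families. They do not cover copulas with unbounded density, such as the Gaussian copula. We have not determined the leading constants in Theorem 3(a), or whether $D\asymp M_2$ always holds in Theorem 1.

## References

- Ajtai, M.; Komlós, J.; Tusnády, G. 1984. On optimal matchings. *Combinatorica* 4.
- Ambrosio, L.; Stra, F.; Trevisan, D. 2019. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173.
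- Bergsma, W. 2011. Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.
- Bobkov, S.; Ledoux, M. 2021. A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31.
- Duong, B.; Nguyen, T. 2023. Diffeomorphic information neural estimation. *AAAI*. arXiv:2211.10856.
- Evans, S. N.; Molchanov, I. 2017. The semigroup of metric measure spaces and its infinitely divisible probability measures. *Trans. Amer. Math. Soc.* 369.
- Fox, J.; Sudakov, B. 2011. Dependent random choice. *Random Structures Algorithms* 38.
- Friedgut, E.; Kalai, G.; Naor, A. 2002. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29.
- Goldman, M.; Trevisan, D. 2021. Convergence of asymptotic costs for random Euclidean matching problems. *Probab. Math. Phys.* 2.
- Haussler, D.; Opper, M. 1997. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25.
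- Impagliazzo, R.; Kabanets, V.; Wigderson, A. 2012. New direct-product testers and 2-query PCPs. *SIAM J. Comput.* 41.
- Kamath, S.; Anantharam, V. 2016. On non-interactive simulation of joint distributions. *IEEE Trans. Inf. Theory* 62.
- Redko, I.; Vayer, T.; Flamary, R.; Courty, N. 2020. CO-optimal transport. *NeurIPS*.
- Spanhel, F.; Kurz, M. S. 2016. The partial copula: Properties and associated dependence measures. *Statist. Probab. Lett.* 119.
- Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

---

# Supplementary Material

**Tools.** We use the entropy inequality
$$\mathbb E_QG\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^G.$$
We also use Talagrand's (1996) inequality $W_2^2(Q,\mathcal N(0,I))\le2\,\mathrm{KL}(Q\|\mathcal N(0,I))$. Applying the normal distribution function $\Phi$ in each coordinate turns it into
$$W_2^2(Q,\mathrm{Unif}[0,1]^n)\le\tfrac1\pi\,\mathrm{KL}(Q\|\mathrm{Unif}[0,1]^n).\tag{2}$$

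For a function of two independent arguments, $\Pi$ denotes centring in each argument. It is an orthogonal projection, and it annihilates every function of one argument alone.

## A Proofs of Achievability and Converse

**Proof of Lemma 2.** Let $\mathbf c=(c_{Z_i})_{i\le n}$. Fix a template $\tilde{\mathbf c}$ for which the mean of $M_2(\mathbf c,\tilde{\mathbf c})$ is at most $\mathbb EM_2$. Let $O(Z^n)$ be a signed permutation matrix realizing the optimal matching and its reflections. Put
$$X'=O(Z^n)\,\Phi^{-1}(X^n),\qquad Y'=O(Z^n)\,\Phi^{-1}(Y^n).$$
Given $Z^n$, each output is standard Gaussian.

By Lemma 1, the loss is $I(X',Y';Z^n)$. This is at most the mean divergence of $P_{X'Y'|Z^n}$ from any fixed law. Choose the product law with Gaussian marginals and copulas $\tilde{\mathbf c}$. Since $\mathrm{KL}(c\|\tilde c)\le C\|c-\tilde c\|_\infty^2$, the loss is at most $C\,\mathbb EM_2$.

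It remains to make the maps differentiable in $Z^n$. Changing one sign if necessary makes $\det O=1$, and adds at most $C$ to the bound. Then $O=e^{S}$ for a skew-symmetric matrix $S(Z^n)$ taking finitely many values. Choose smooth skew-symmetric functions $S_l$ with $S_l(Z^n)\to S(Z^n)$ almost surely. The matrices $e^{S_l}$ define block flows whose outputs converge almost surely to $(X',Y')$. Lower semicontinuity of MI finishes the proof. ∎

**Proof of Lemma 3.** Fix an encoder. Let $\Lambda_z(dx|x')$ be the law of $X^n$ given $Z^n=z$ and $X'=x'$. Define $\Lambda_z^*(dy|y')$ likewise. Given $Z^n=z$, the law of $(X^n,Y^n,X',Y')$ is
$$p_z(x,y)\,\Lambda_z(dx|x')\,\Lambda_z^*(dy|y')\,P_{X'}(dx')\,P_{Y'}(dy'),\qquad p_z=\textstyle\prod_ic_{z_i}.$$
Therefore $(X',Y')$ has density $q=\mathbb E_{Z^n}\iint p_{Z^n}\,d\Lambda_{Z^n}\,d\Lambda^*_{Z^n}$ with respect to $P_{X'}\otimes P_{Y'}$. This density is bounded above and away from zero.

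Define a law $\mathbb Q$ as follows. Draw $Z^n,\tilde Z^n,X',Y'$ independently. Then draw $X^n,Y^n$ from the kernels for $Z^n$, and $\tilde X^n,\tilde Y^n$ from those for $\tilde Z^n$, all conditionally independently.

Given $(Z^n,\tilde Z^n)$, the pairs $(X^n,\tilde X^n)$ and $(Y^n,\tilde Y^n)$ are independent couplings of uniform vectors. Thus $\mathbb E\,\mathrm{Aff}\ge\mathbb E_{\mathbb Q}\sqrt{p\tilde p}$, where $p=p_{Z^n}(X^n,Y^n)$ and $\tilde p=p_{\tilde Z^n}(\tilde X^n,\tilde Y^n)$.

Under the probability measure $\mathbb P=(p\tilde p/q)\,\mathbb Q$, each of the two samples has its true joint law with $(X',Y')$. Jensen's inequality gives
$$\mathbb E_{\mathbb Q}\sqrt{p\tilde p}=\mathbb E_{\mathbb P}\frac{q}{\sqrt{p\tilde p}}\ge\exp\big(I(X';Y')-nI(X;Y|Z)\big).\qquad∎$$

## B Proof of Rigidity

### B.1 Kernels Attached to One Copula

For $c\in\mathcal C$ and $x\in[0,1]$, let $\tau$ be the quantile function of the density $c(x,\cdot)$. Define
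$$f(u,w)=f_u(w)=\frac{c(u,\tau(w))}{c(x,\tau(w))}.$$
These functions form a compact set $\mathcal F\subset C^\infty([0,1]^2)$. Each $f_u$ is a probability density, and $f_x\equiv1$. The pair $(\hat c,1-x)$ gives the reflection $f(1-u,1-w)$.

The score $s=\partial_u\ln f$ satisfies $\partial_ws>0$ and $\int s(u,\cdot)f_u=0$. It follows that $s(u,1)>0$, and that the mean $a(u)=\int wf_u(w)\,dw$ has $a'>0$.

We can recover $(c,x)$ from $f$ through
$$x=a^{-1}(1/2),\qquad\tau'(w)=\int f(u,w)\,du,\qquad c(u,\tau(w))=f(u,w)/\tau'(w).$$
These formulas and condition 3 of Definition 1 give
$$\|f-\tilde f\|_\infty\asymp\|c-\tilde c\|_\infty+|x-\tilde x|,\qquad\|f-\tilde f\|_{C^r}\le C_r\|f-\tilde f\|_\infty.\tag{3}$$

Let $U$ be uniform on $[0,1]$, and draw $m$ observations independently from $f_U$. Their joint density is
$$P_m(\mathbf w)=\int_0^1\prod_{r=1}^mf(u,w_r)\,du .$$
Write $\mathbb E[\,\cdot\,|\mathbf w]$ for posterior expectation. Define
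$$L_m^f(w,\mathbf w)=\Pi\ln P_{m+1}(w,\mathbf w),\qquad w\in[0,1],\ \mathbf w\in[0,1]^m,$$
where the centring uses Lebesgue measure.

Since $s(u,1)\asymp1$, the density proportional to $f(u,1)^{m-1}$ gives $(1-U)^2$ a mean of $O(m^{-2})$. Under this density, any two Lipschitz functions have covariance $O(m^{-2})$. Consequently, for $\mathbf 1=(1,\dots,1)\in[0,1]^{m-1}$ and Lipschitz $g$,
$$\frac{P_m(w,\mathbf 1)}{P_{m-1}(\mathbf 1)}=f(1,w)+O(m^{-1}),\qquad\operatorname*{osc}_w\,\mathbb E[g(U)|w,\mathbf 1]=O(m^{-2}),\tag{4}$$
where osc is the supremum minus the infimum.

**Lemma 4** (Convexity). *There is $m_0$ such that every $f\in\mathcal F$ admits functions $\phi,\chi$ with*
$$\phi'\ge1/C,\qquad(\chi'/\phi')'\ge1/C,$$
*each of the form $\sum_{m\le m_0}\int L_m^f(\cdot,\mathbf w)g_m(\mathbf w)\,d\mathbf w$ with $\|g_m\|_2\le C$.*

*Proof.* Fix $f$. Let $\mathcal V\subset C^2[0,1]$ be the closed span of the constants and of all such integrals, with $m$ and $g_m$ unrestricted. It contains every $L_m^f(\cdot,\mathbf w)$. Hence it contains
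$$G_{\mathbf w}=\ln\mathbb E[f_U|\mathbf w]-\ln\mathbb E[f_U|\mathbf 1],\qquad\mathbf w,\mathbf 1\in[0,1]^m.$$

Fix $u\in(0,1)$, and let $w_r$ be the $r/m$ quantile of $f_u$. Uniformly in $t$,
$$\sum_r\ln f(t,w_r)=m\int f_u\ln f_t+O(1).$$
Moreover $\mathrm{KL}(f_u\|f_t)\asymp(t-u)^2$, where the lower bound follows from Pinsker's inequality and $a'>0$. The posterior density is therefore at most $C\sqrt m\,e^{-m(t-u)^2/C}$. So its mean $u_m$ tends to $u$, its variance satisfies $\sigma_m^2\asymp1/m$, and its third absolute central moment is $O(m^{-3/2})$.

The posterior given $\mathbf 1$ has mean $u_m^*\to1$ and variance $O(m^{-2})$. Taylor expansion gives, in $C^2[0,1]$,
$$G_{\mathbf w}=\ln f_{u_m}-\ln f_{u_m^*}+\frac{\sigma_m^2}{2}\,\frac{\partial_u^2f}{f}(u_m,\cdot)+O(m^{-3/2}).$$
Letting $m\to\infty$ shows that $\ln f_u-\ln f_1\in\mathcal V$ for all $u\in(0,1)$. Differentiating in $u$ shows that $s(u,\cdot)$ and $\partial_us(u,\cdot)$ lie in $\mathcal V$.

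Now subtract $\ln f_{u_m}-\ln f_{u_m^*}\in\mathcal V$ from the expansion and divide by $\sigma_m^2/2$. In the limit we obtain $\partial_u^2f/f=\partial_us+s^2\in\mathcal V$. Hence $s(u,\cdot)^2\in\mathcal V$.

The pair $(\phi,\chi)=(s(u,\cdot),s(u,\cdot)^2)$ satisfies $\phi'>0$ and $(\chi'/\phi')'>0$. These conditions are open in $C^2$ and ignore additive constants, so some finite sums of integrals satisfy them too. The same $g_m$ work in a neighbourhood of $f$. Compactness of $\mathcal F$ gives uniform constants. ∎

**Lemma 5** (Identifiability). *There is $m_0$ such that all $f,\tilde f\in\mathcal F$ satisfy*
$$\|f-\tilde f\|_\infty\le C\max_{m\le m_0}\|L_m^f-L_m^{\tilde f}\|_2.$$

*Proof.* Suppose not. Then there are pairs $f^l,\tilde f^l$ at sup-distance $t_l>0$ such that $\|L_m^{f^l}-L_m^{\tilde f^l}\|_2=o(t_l)$ for every $m$. By (3), we may pass to a subsequence along which
$$f^l\to f,\qquad\tilde f^l\to\tilde f,\qquad(f^l-\tilde f^l)/t_l\to\dot f,\qquad(x_l-\tilde x_l)/t_l\to\dot x.$$
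The functions converge in $C^\infty$, and $\|\dot f\|_\infty=1$.

We use two observations. First, a smooth symmetric function annihilated by $\Pi$ has vanishing mixed derivatives, so it has the form $\sum_rA(w_r)$. Second, polynomials in $a$ are dense in $C[0,1]$.

*Case 1: $f\ne\tilde f$.* Here $P_m=\tilde P_m\prod_re^{A_m(w_r)}$ for every $m$. Since both sides are probability densities, $A_m$ vanishes somewhere. By (4), $A_m=A+b_m+O(1/m)$, where $A=\ln(f_1/\tilde f_1)$ and the $b_m$ are constants.

Since $f(u,w)\ge1-C|u-x|$, we have $P_m\ge1/(Cm)$ everywhere. The same holds for $\tilde P_m$. Integration gives $(\int e^{\pm A_m})^m\le Cm$, and hence $\int e^A\int e^{-A}\le1$. By the equality case of Cauchy–Schwarz, $A$ is constant. Thus $\|A_m\|_\infty=O(1/m)$.

The functions $u\mapsto(\int e^{A_l}\tilde f_u)^l$ are now bounded in $C^1$, so a subsequence converges uniformly to a Lipschitz function $g$. Integrate the identity for $P_l$ over its last $l-m$ variables, and pass to this limit. We get
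$$\prod_{r\le m}e^{A_m(w_r)}=\tilde{\mathbb E}[g(U)|\mathbf w],$$
where $\tilde{\mathbb E}$ is posterior expectation for $\tilde f$. By (4), $\operatorname{osc}A_m=O(m^{-2})$, and so $\|A_m\|_\infty=O(m^{-2})$. The definition of $g$ then gives $g\equiv1$. Hence $P_m=\tilde P_m$ for all $m$.

Integrating against $h(w_1)w_2\cdots w_m$, for continuous $h$, gives
$$\int\Big(\int hf_u\Big)a(u)^{m-1}du=\int\Big(\int h\tilde f_u\Big)\tilde a(u)^{m-1}du .$$
Taking $h=1$ shows that $a(U)$ and $\tilde a(U)$ have the same law. Both functions are increasing, so $a=\tilde a$. General $h$ then gives $f=\tilde f$, a contradiction.

*Case 2: $f=\tilde f$.* Here $\int\dot f_u=0$. The identities $f^l_{x_l}\equiv1\equiv\tilde f^l_{\tilde x_l}$ give $\dot f_x=-\dot x\,\partial_uf(x,\cdot)$. The derivative $\dot P_m$ of $P_m$ in the direction $\dot f$ satisfies
$$\frac{\dot P_m}{P_m}=\sum_r\mathbb E\Big[\frac{\dot f}{f}(U,w_r)\,\Big|\,\mathbf w\Big]=\sum_rA_m(w_r)$$
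for some functions $A_m$. Since $\int\dot P_m=0$, we have $\int A_mP_1=0$.

Evaluate at $(w,\mathbf 1)$ and use (4). This gives $A_m=A+O(1/m)$, where $A$ is $\dot f_1/f_1$ minus its mean under $P_1$. Write $\bar A(u)=\int Af_u$, and define $\bar A_l$ likewise. Integrating out $l-m$ variables yields
$$\sum_{r\le m}A_m(w_r)=\sum_{r\le m}A_l(w_r)+(l-m)\,\mathbb E[\bar A_l(U)|\mathbf w].\tag{5}$$
Take $m=1$, divide by $l$, and let $l\to\infty$. We find $\mathbb E[\bar A(U)|w_1]=0$. Integrating against $AP_1$ gives $\int\bar A^2=0$.

Thus $l\bar A_l(u)=\int l(A_l-A)f_u$ is bounded in $C^1$. Let $g$ be a subsequential uniform limit. By (5),
$$\sum_{r\le m}(A_m-A)(w_r)=\mathbb E[g(U)|\mathbf w].$$
By (4) and $\int(A_m-A)P_1=0$, we get $\|A_m-A\|_\infty=O(m^{-2})$. Hence $g=0$, and $A_m=A$ for all $m$.

Put $e_u=\dot f_u-Af_u$. Then $\int e_u=0$, and
$$\int\sum_re_u(w_r)\prod_{r'\ne r}f_u(w_{r'})\,du=0\qquad\text{for all }m.$$
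Testing against $w_1\cdots w_m$ gives $\int we_u(w)\,dw=0$ for all $u$. Testing next against $h(w_1)w_2\cdots w_m$ gives $e_u=0$. So $\dot f=Af$.

At $u=x$ this says $A=-\dot x\,\partial_uf(x,\cdot)$. Therefore $\int A^2=-\dot x\,\bar A'(x)=0$, and $\dot f=0$. This is a contradiction. ∎

Fix $m_0$ large enough for both lemmas, and let $N=1+2+\dots+m_0$. Split $\mathbf w\in[0,1]^N$ into disjoint groups $\mathbf w^{(m)}$ of sizes $m=1,\dots,m_0$. Set
$$L^f(w,\mathbf w)=\sum_{m\le m_0}L_m^f(w,\mathbf w^{(m)}).$$
The summands are orthogonal. By (3) and Lemma 5,
$$\mathsf d(c,\tilde c)+\|L^f-L^{\tilde f}\|_{C^2}\le C\|L^f-L^{\tilde f}\|_2.\tag{6}$$

We identify kernels with integral operators. The functions in Lemma 4 then have the form $L^fg$, with $g$ centred and $\|g\|_2\le C$. Also, $L^f$ has trace norm at most $C$. Indeed, it is the product of two Hilbert–Schmidt operators: centred integration, and the operator with kernel $\partial_wL^f$.

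### B.2 From Small Overlap to a Product Measure

Fix couplings $\alpha,\beta$, and define $B\ge1$ by $\iint\sqrt{p\tilde p}\,d\alpha\,d\beta=e^{1-B}$. We will prove
$$M_1\le C\sqrt{nB},\qquad M_2\le CB^2.\tag{7}$$

We use the following notation. Given a probability space $(\Omega,\nu)$, take independent points $\omega^0,\dots,\omega^N$ with law $\nu$. For a random variable $w_i$ on $\Omega$, write $w_i=w_i(\omega^0)$ and $\mathbf w_i=(w_i(\omega^1),\dots,w_i(\omega^N))$. The projection $\Pi$ now refers to the two arguments $\omega^0$ and $(\omega^1,\dots,\omega^N)$.

The conditioning in the next proof is inspired by dependent random choice (Fox and Sudakov 2011) and by direct product testing (Impagliazzo, Kabanets and Wigderson 2012).

**Lemma 6** (Localization). *There are a space $(\Omega,\nu)$, random vectors $w,\tilde w$ on it that are each uniform on $[0,1]^n$, and functions $f^i,\tilde f^j\in\mathcal F$ arising from $c_i,\tilde c_j$, with the following property. The kernels*
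$$T=\sum_iL^{f^i}(w_i,\mathbf w_i),\qquad\tilde T=\sum_jL^{\tilde f^j}(\tilde w_j,\tilde{\mathbf w}_j)$$
*satisfy, for every coupling $\gamma$ of $\nu$ and $\nu^N$,*
$$\|T-\tilde T\|_2\le CB,\qquad|\mathbb E_\gamma(T-\tilde T)|\le C\big(B+\mathrm{KL}(\gamma\|\nu^{N+1})\big).\tag{8}$$

*Proof.* Call a function *small* if it obeys both bounds in (8). If $G$ is small then so is $\Pi G$, because $\mathbb E_\gamma\Pi G=\mathbb E_\gamma G-\mathbb EG$.

*Choice of a base point.* For $\xi=(x,\tilde x)$, put
$$b(\xi)=\int\sqrt{p\tilde p}\,d\beta\le1,\qquad\nu_\xi=\frac{\sqrt{p\tilde p}}{b(\xi)}\,\beta .$$
Let $p_m=\int\prod_{r\le m}p(x,y^r)\,d\alpha$, and define $\tilde p_m$ likewise. Both are probability densities with respect to $\beta^m$. Set $S_m=\ln(p_m/\tilde p_m)$. Cauchy–Schwarz in $\xi$ gives
$$\int b(\xi)^m\,\mathbb E_{\nu_\xi^m}e^{|S_m|/2}\,d\alpha\le\int\sqrt{p_m\tilde p_m}\,e^{|S_m|/2}\,d\beta^m=\int\max(p_m,\tilde p_m)\,d\beta^m\le2 .$$
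The set $\{b\ge e^{-B}\}$ has $\alpha$-measure at least $e^{1-B}-e^{-B}\ge e^{-B}$. It therefore contains a point $\xi$ such that
$$\mathbb E_{\nu_\xi^m}e^{|S_m|/2}\le e^{CB}\qquad\text{for all }m\le m_0+1.$$
Fix this point and let $\nu=\nu_\xi$. Let $f^i$ and $\tilde f^j$ arise from $(c_i,x_i)$ and $(\tilde c_j,\tilde x_j)$.

Let $S$ be the sum over $m\le m_0$ of $S_{m+1}$, evaluated at $\omega^0$ and the $m$-th group of points. Each summand is small, by its exponential moment and the entropy inequality. Hence $S$ is small.

*Uniform coordinates.* We have
$$\mathrm{KL}(\nu\|p\beta)+\mathrm{KL}(\nu\|\tilde p\beta)=-2\ln b(\xi)\le2B .$$
The vector with coordinates $v_i=\int_0^{y_i}c_i(x_i,t)\,dt$ is uniform under $p\beta$. The analogous vector $\tilde v$ is uniform under $\tilde p\beta$. By data processing and (2), we can enlarge the space so that it carries uniform vectors $w,\tilde w$ with
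$$\mathbb E|v-w|^2+\mathbb E|\tilde v-\tilde w|^2\le B.$$

By the definition of $f^i$,
$$p_m=\prod_i\Big[P_m^{f^i}(v_i^1,\dots,v_i^m)\prod_rc_i(x_i,y_i^r)\Big].$$
It follows that
$$\Pi S=\Pi\Big[\sum_iL^{f^i}(v_i,\mathbf v_i)-\sum_jL^{\tilde f^j}(\tilde v_j,\tilde{\mathbf v}_j)\Big].$$
Since $\Pi T=T$, it suffices to show that $\sum_iL^{f^i}(v_i,\mathbf v_i)-T$ is small. The argument for $\tilde T$ is the same.

*Replacement error.* Write this difference as $R_1+R_2+R_3$, where
$$R_1=\sum_iL^{f^i}(v_i,\mathbf w_i)-T,\qquad R_2=\sum_iL^{f^i}(w_i,\mathbf v_i)-T .$$
The term $R_3$ is a sum of mixed second differences, so $|R_3|\le C|v-w|\,|\mathbf v-\mathbf w|$. Independence gives $\|R_3\|_2\le CB$. Cauchy–Schwarz gives $\mathbb E_\gamma|R_3|\le CB$.

Given $\omega^0$, the term $R_1$ is a sum of independent centred variables bounded by $C|v_i-w_i|$. Hence $\|R_1\|_2^2\le CB$, and Hoeffding's lemma gives $\ln\mathbb E[e^{\pm R_1}|\omega^0]\le C|v-w|^2$. Apply the entropy inequality conditionally on $\omega^0$ and average. This gives $|\mathbb E_\gamma R_1|\le\mathrm{KL}(\gamma\|\nu^{N+1})+CB$. For $R_2$, condition on the other argument. ∎

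Put $\mathcal E=\|T-\tilde T\|_2^2$.

**Lemma 7** (Testing). *Let $h_i$ be kernels on $[0,1]\times[0,1]^N$ with $\Pi h_i=h_i$ and $|h_i|\le1$. Then $H=\sum_ih_i(w_i,\mathbf w_i)$ satisfies*
$$|\langle H,T-\tilde T\rangle|\le C\sqrt{nB}.$$
*The same holds with $\tilde w$ in place of $w$. Consequently $\mathcal E\le C\min\{B^2,\sqrt{nB}\}$.*

*Proof.* The functions $H,T,\tilde T$ have $L^2$ norm at most $C\sqrt n$, so we may assume $B\le n$. Let $\delta=\sqrt{B/n}$. The function
$$G=\prod_i\big(1+\delta h_i(w_i,\mathbf w_i)\big)=1+\delta H+R$$
is the density of a coupling $\gamma$ of $\nu$ and $\nu^N$. Its divergence from $\nu^{N+1}$ is at most $\ln\mathbb EG^2\le n\delta^2=B$.

The remainder is $R=\sum_{|I|\ge2}\delta^{|I|}\prod_{i\in I}h_i$. View its terms as operators from $L^2(\nu^N)$ to $L^2(\nu)$. By centring and independence, distinct terms have orthogonal ranges, and so do their adjoints. Thus $\|R\|_{\rm op}\le\delta^2$.

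The trace norm of $T-\tilde T$ is at most $Cn$, so $|\langle R,T-\tilde T\rangle|\le CB$. Now (8) gives $\delta|\langle H,T-\tilde T\rangle|\le CB$, as required. For the last claim, apply this to constant multiples of $T$ and $\tilde T$, and use the first bound in (8). ∎

### B.3 Matching the Coordinates

The next lemma is in the spirit of Friedgut, Kalai and Naor (2002). Its mechanism is that a strictly convex function of a sum of independent variables can be nearly additive only if one summand dominates.

Permuting the indices $j$ leaves $\tilde T$ unchanged. So does replacing $\tilde w_j$ by $1-\tilde w_j$ while reflecting $\tilde f^j$.

**Lemma 8** (Alignment). *After such permutations and reflections, $\sum_i\mathbb E(w_i-\tilde w_i)^2\le C\mathcal E$.*

*Proof.* For each $i$, take $\phi=L^{f^i}g$ and $\chi=L^{f^i}g^*$ from Lemma 4. The operator $T$ sends $g(\mathbf w_i)$ to $\phi(w_i)$, and $g^*(\mathbf w_i)$ to $\chi(w_i)$. The operator $\tilde T$ sends them to additive functions
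$$F=\sum_jF_j(\tilde w_j),\qquad F^*=\sum_jF_j^*(\tilde w_j).$$
The summands are centred, $\|F_j\|_{C^2}\le C$, and $\|F\|_2\le C$. Let
$$e_i=\|\phi(w_i)-F\|_2^2+\|\chi(w_i)-F^*\|_2^2 .$$
The inputs for different $i$ are orthogonal and bounded in norm. Since $\mathcal E$ is the squared Hilbert–Schmidt norm of $T-\tilde T$, we have $\sum_ie_i\le C\mathcal E$.

*One summand dominates.* Write $\chi=\Gamma\circ\phi$, so that $\Gamma''\ge1/C$. Extend $\Gamma$ to a convex, $C$-Lipschitz function on $\mathbb R$, keeping this curvature bound on a large fixed interval.

For $j\ne j'$, symmetrize $\mathbb E[\Gamma(F)F_jF_{j'}]$ using independent copies of $F_j$ and $F_{j'}$. The integrand becomes one quarter of the product of their two increments and the corresponding mixed second difference of $\Gamma$. This product is nonnegative by convexity. By Chebyshev's inequality, the independent variable $F-F_j-F_{j'}$ is bounded by a constant with probability at least $1/2$. On that event the curvature bound applies. Therefore
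$$\mathbb E[\Gamma(F)F_jF_{j'}]\ge\|F_j\|_2^2\,\|F_{j'}\|_2^2/C .$$
The function $Q=\sum_{j<j'}F_jF_{j'}$ is orthogonal to $F^*$. Summing over pairs gives
$$\|Q\|_2^2/C\le\langle\Gamma(F)-F^*,Q\rangle\le C\sqrt{e_i}\,\|Q\|_2 .$$
It follows that
$$\|F\|_2^2\Big(\|F\|_2^2-\max_j\|F_j\|_2^2\Big)\le2\|Q\|_2^2\le Ce_i .$$

Call $i$ *good* if $e_i\le\epsilon_0$, where $\epsilon_0$ is a small constant depending only on $\mathcal C$. For good $i$ we have $\|F\|_2\ge1/C$, so some $j=j(i)$ satisfies $\|\phi(w_i)-F_j(\tilde w_j)\|_2^2\le Ce_i$. Compose with an extension of $\phi^{-1}$ to $\mathbb R$. We obtain a function $\psi_i$ with $\|\psi_i\|_{C^2(\mathbb R)}\le C$ and
$$\|w_i-\psi_i(\tilde w_{j(i)})\|_2^2\le Ce_i.\tag{9}$$
Symmetrically, we define errors $\tilde e_j$ and good indices $j$, which satisfy $\|\tilde w_j-\tilde\psi_j(w_{i(j)})\|_2^2\le C\tilde e_j$. The constants here do not depend on $\epsilon_0$.

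*Most indices are paired.* The map $i\mapsto j(i)$ is injective on good indices. Otherwise a uniform point of the square would lie within root mean square distance $C\sqrt{\epsilon_0}$ of a curve of length at most $C$. This is impossible for small $\epsilon_0$. Hence, for all but $C\mathcal E/\epsilon_0$ indices $i$, both $i$ and $j=j(i)$ are good.

For such a pair, $w_i$ is within $C\sqrt{\epsilon_0}$ in $L^2$ of a function of $w_{i(j)}$. Independence forces $i(j)=i$. Thus
$$\|\tilde\psi_j\circ\psi_i-\mathrm{id}\|_{L^2[0,1]}^2\le C\epsilon_0 .$$
The second derivative of this composition is bounded. For small $\epsilon_0$, its first derivative is therefore positive on $[0,1]$. So $\psi_i$ is monotone there, and after reflecting $\tilde w_j$ if necessary, it is increasing.

Increasing couplings minimize quadratic cost on the line. Since $w_i$ and $\tilde w_j$ have the same law,
$$\|\tilde w_j-\psi_i(\tilde w_j)\|_2\le\|w_i-\psi_i(\tilde w_j)\|_2.$$
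With (9), this gives $\|w_i-\tilde w_j\|_2^2\le Ce_i$. Pair the remaining indices arbitrarily, at cost at most $1$ each. ∎

### B.4 Proof of Theorem 1

Align the coordinates as in Lemma 8. Put
$$\epsilon_i=\mathbb E(w_i-\tilde w_i)^2,\qquad K_i=L^{\tilde f^i},\qquad t_i=\|L^{f^i}-K_i\|_2,\qquad\bar T=\sum_iK_i(w_i,\mathbf w_i).$$
By (6), $M_p\le C\sum_it_i^p$ for $p=1,2$.

Let $k_i=\Pi k_i$ be any $C$-Lipschitz kernels, and consider the two families
$$\big(k_i(w_i,\mathbf w_i)-k_i(\tilde w_i,\mathbf w_i)\big)_i,\qquad\big(k_i(\tilde w_i,\tilde{\mathbf w}_i)-k_i(\tilde w_i,\mathbf w_i)\big)_i.\tag{10}$$
Each family is orthogonal. To see this, condition on $\omega^0$ for the first family, and on $\omega^1,\dots,\omega^N$ for the second. In each, the $i$-th member has squared norm at most $C\epsilon_i$.

**The quadratic cost.** Taking $k_i=K_i$ gives $\|\bar T-\tilde T\|_2^2\le C\sum_i\epsilon_i\le C\mathcal E$. Hence
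$$\sum_it_i^2=\|T-\bar T\|_2^2\le C\mathcal E\le CB^2.$$

**The linear cost.** Let $h_i=(L^{f^i}-K_i)/t_i$, with $h_i=0$ if $t_i=0$. By (6), $\|h_i\|_{C^2}\le C$. For $H=\sum_ih_i(w_i,\mathbf w_i)$, Lemma 7 gives
$$\sum_it_i=\langle H,T-\bar T\rangle\le C\sqrt{nB}+\langle H,\tilde T-\bar T\rangle .$$
We show that the last term is $O(\sum_i\epsilon_i)$. Expand it as a sum over pairs $(i,j)$.

For $i\ne j$, the term equals $\langle\zeta_i,\eta_j\rangle$, where
$$\zeta_i=h_i(w_i,\mathbf w_i)-h_i(\tilde w_i,\mathbf w_i),\qquad\eta_j=K_j(\tilde w_j,\tilde{\mathbf w}_j)-K_j(\tilde w_j,\mathbf w_j).$$
Indeed, a product of these kernels has mean zero if its second arguments are $\mathbf w_i,\mathbf w_j$, or if its first arguments are $\tilde w_i,\tilde w_j$. By (10), the off-diagonal sum has absolute value at most
$$\Big\|\sum_i\zeta_i\Big\|_2\Big\|\sum_j\eta_j\Big\|_2+\sum_i\|\zeta_i\|_2\|\eta_i\|_2\le C\sum_i\epsilon_i .$$

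For $i=j$, expand $K_i(\tilde w_i,\tilde{\mathbf w}_i)$ to first order at $(w_i,\mathbf w_i)$. The remainder contributes $O(\epsilon_i)$. In each of the $N+1$ linear terms, integrate out the other $N$ independent points. The result has the form $\mathbb E[J'(w_i)(\tilde w_i-w_i)]$ with $|J''|\le C$. Since $w_i$ and $\tilde w_i$ have the same law,
$$\mathbb E[J'(w_i)(\tilde w_i-w_i)]=\mathbb E[J(\tilde w_i)-J(w_i)]+O(\epsilon_i)=O(\epsilon_i).$$

We conclude that $\sum_it_i\le C\sqrt{nB}+C\mathcal E\le C\sqrt{nB}$. This proves (7).

Optimizing over $\alpha,\beta$ gives $M_2\le C(1+D)^2$ and $M_1^2\le Cn(1+D)$. To remove the $1$ from the latter bound, repeat both lists $l$ times. By Birkhoff's theorem, $M_1$ is multiplied by $l$. Product couplings show that $D$ is multiplied by at most $l$. Thus $l^2M_1^2\le C\,l\,n\,(1+lD)$, and letting $l\to\infty$ gives $M_1^2\le CnD$. ∎

## C Proofs of the Growth Rates

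**Proof of Theorem 2.** The upper bounds are Lemmas 1 and 2. For the lower bound, let $\mu=M_1/\sqrt n$ for two independent random lists. By Lemma 3 and Theorem 1,
$$e^{-\Delta_n}\le\mathbb Ee^{-\kappa\mu^2}$$
for every sufficiently small constant $\kappa>0$.

Changing one of the $2n$ independent entries changes $\mu$ by at most $C/\sqrt n$. The bounded differences inequality gives $\mathbb Ee^{\lambda(\mu-\mathbb E\mu)}\le e^{C\lambda^2}$ for all real $\lambda$. Since $\mu^2\ge(\mathbb E\mu)^2+2(\mathbb E\mu)(\mu-\mathbb E\mu)$,
$$\mathbb Ee^{-\kappa\mu^2}\le\exp\big(-(\kappa-4C\kappa^2)(\mathbb E\mu)^2\big).$$
Choosing $\kappa\le1/(8C)$ proves the claim. ∎

**Proof of Theorem 3(a).** The Knothe–Rosenblatt map of a smooth positive density on the closed cube is bi-Lipschitz. The costs $M_1,M_2$ are therefore comparable to the Euclidean costs for uniform samples. Combine (1) with Theorem 2. ∎

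**Proof of Theorem 3(b).** Let $\mathsf N\in\mathbb Z^k$ count the samples in the first $k$ of the $k+1$ classes.

For the upper bound, reflect each sample to a fixed representative of its class, and sort by class. As in Lemma 2, change the sign of the first output coordinate if needed to make the determinant one. The law of $(X',Y')$ given $Z^n$ then depends only on $\mathsf N$ and one bit. A binomial count has entropy at most $\frac12\ln n+O(1)$. The loss is therefore at most
$$H(\mathsf N)+\ln2\le\tfrac k2\ln n+O(1).$$
The smoothing argument of Lemma 2 gives the same bound for $\Delta_n^{\rm flow}$.

For the lower bound, distinct classes are at positive distance, so $M_2$ is at least a constant times $|\mathsf N-\tilde{\mathsf N}|$. Theorem 1 gives
$$\mathrm{Aff}\le\exp\big(1-\kappa|\mathsf N-\tilde{\mathsf N}|^{1/2}\big)$$
for some $\kappa>0$ independent of $n$. By Stirling's formula, the largest atom of $\mathsf N$ has mass $O(n^{-k/2})$. Hence
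$$\mathbb E\,\mathrm{Aff}\le O(n^{-k/2})\sum_{j\in\mathbb Z^k}e^{1-\kappa|j|^{1/2}}=O(n^{-k/2}).$$
Lemma 3 now gives $\Delta_n\ge\frac k2\ln n-O(1)$. ∎
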